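# A Sharp Trade-off between Optimality Gap and Residual in Quadrature Penalty Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature penalty methods solve optimal control problems by minimizing the objective plus squared constraint residuals over piecewise polynomials of degree $p$. Neuenhofen proved bounds for their optimality gap $\delta$ and residual $\rho$, and concluded that both have order $p$ on smooth problems. We show that the bounds give the exact worst-case order, which is $2p/3$.

For every $p\ge3$ we construct a problem with polynomial data and a unique polynomial solution on which every local minimizer of the transcription has $\max\{\delta,\rho\}\ge cN^{-2p/3}$. This holds for every Gauss rule with more than $p$ points and every mesh of $N$ intervals, none shorter than $N^{-4}$. It holds even if each equation receives its own penalty parameter on each interval. Radau collocation solves the same problem with order $p$.

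More generally, let $p\ge4$ and suppose that a residual $\rho$ can lower the objective by at most $O(\rho^\theta)$, with $\theta\in[0,1)$ rational. Then the exact worst-case order is $2p/(3-\theta)$.

## 1 Introduction

### 1.1 Motivation

The thesis [1] proposes the quadrature penalty method (QPM) as a robust replacement for direct collocation. For smooth problems, mesh size $h$ and penalty parameter $\omega$, its main result [1, Thm. 12-3.1] gives

$$\delta=O\big(h^p+h^{2p}/\omega\big),\qquad \rho=O\big(\sqrt\omega+h^p\big). \tag{1.1}$$

The discussion after that theorem asserts $\delta,\rho=O(h^p)$. However, the best common order that (1.1) provides is $2p/3$, at $\omega=h^{4p/3}$.

One might hope to recover order $p$ by a finer analysis, by tuning $\omega$ to the problem, or by selecting the right local minimizer. One might also adapt the mesh and vary $\omega$ along it, as suggested in [1, Sec. 17-2]. We give an example on which these measures fail even in combination.

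### 1.2 Literature Review

The closest results are the upper bounds in [1, 2]. Hager [3] observed that too strong a penalty on a given mesh yields suboptimal controls. Loss of order is also familiar when boundary or contact conditions are penalized in finite element methods [4, 5]. We know of no published lower bound for $\delta$ and $\rho$ that covers all penalty parameters and all local minimizers.

The construction uses three known ideas:

- finite element spaces lock under stiff constraints [6];
- fine zigzags nearly satisfy constraints that no function satisfies exactly [7];
- weighted sums miss the nonconvex parts of a Pareto front [8].

Assumption (A.4) below is a Hölder version of Clarke's calmness [9]. Proposition 1.2 combines it with an estimate from [1] by a classical argument for penalty methods; cf. [10]. The contribution of this paper is the lower bound.

### 1.3 Notation

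As in [1], we consider problems with states $y\in W^{1,2}$ and controls $u\in L^\infty$ on $[0,1]$:

$$\min M\big(y(0),y(1)\big)\quad\text{s.t.}\quad b\big(y(0),y(1)\big)=0,\quad \dot y=f_1(y,u,t),\quad f_2(y,u,t)=0,$$

with bounds $y_L\le y\le y_R$ and $u_L\le u\le u_R$. Put $f=(f_1-\dot y,\,f_2)$ and $\|(y,u)\|_{\mathcal X}=\|\dot y\|_{L^2}+\|(y,u)\|_{L^\infty}$. Let $(y^\star,u^\star)$ be the exact minimizer and $M^\star$ its objective value. The accuracy measures of a candidate are

$$\delta=\max\{0,\,M-M^\star\},\qquad \rho=\Big(\int_0^1\|f\|_2^2\,dt+\|b\|_2^2\Big)^{1/2}.$$

A mesh consists of $N$ intervals $I_i=[t_i,t_{i+1}]$ of lengths $h_i$. We write

$$h=\max_i h_i,\qquad H=\sum_i h_i^2\ \ge\ 1/N .$$

The space $\mathcal X_{h,p}$ consists of continuous piecewise polynomial states of degree $p$ and discontinuous controls of degree $p-1$. Its subset $\mathcal B_{h,p}$ contains the candidates whose pieces obey the bounds at the $m+1$ Chebyshev–Gauss–Lobatto points of each $I_i$. These *sampling points* include both ends of $I_i$.

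Let $Q_i$ be the $q$-point Gauss–Legendre rule on $I_i$. The *weighted QPM* minimizes

$$\Phi=M+\sum_{i=1}^N\sum_l\frac{Q_i[f_{[l]}^2]}{2\omega_{i,l}}+\sum_l\frac{b_{[l]}^2}{2\omega_{0,l}}\qquad\text{over }\mathcal B_{h,p}, \tag{1.2}$$

where $l$ runs over components and all $\omega_{i,l}>0$ are arbitrary. The method of [1] is the case $\omega_{i,l}\equiv\omega$. **Throughout, $q\ge p+1$ and $m\ge p$.** This includes the setting $q=m=2p$ of the experiments in [1, Ch. 9].

### 1.4 Assumptions and Prerequisites

The smooth case of [1] consists of the following conditions.

- **(A.1)** The bounds are finite and lie in $\mathcal X_{h,p}$.
- **(A.2)** $M$ is bounded below within the bounds.
- **(A.3)** $M,b,f_1,f_2$ are Lipschitz in $(y,u)$ near the minimizer, uniformly in $t$.
- **(P.1)** Some $(\hat y_h,\hat u_h)\in\mathcal B_{h,p}$ has $\mathcal X$-distance $O(h^p)$ from the minimizer.
- **(P.2)** The quadrature error for $\int\|f\|_2^2$ is $O(h^{2p})$, uniformly on $\mathcal X_{h,p}$.

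A local minimizer is *suitable* if its value of $\Phi$ is at most that of $(\hat y_h,\hat u_h)$. Under these conditions, [1, Thm. 14-2.2] states that for small $h$ and a single parameter $\omega$, every suitable local minimizer satisfies

$$M+\frac{\rho^2}{2\omega}\le M^\star+C\Big(h^p+\frac{h^{2p}}{\omega}\Big). \tag{1.3}$$

We grade problems by one more condition, with an exponent $\theta\in[0,1]$.

- **(A.4)** $M\ge M^\star-C\rho^\theta$ on $\mathcal B_{h,p}$, with $C$ independent of the mesh.

For $\theta=0$ this follows from (A.2), so it adds nothing to the assumptions of [1].

### 1.5 Main Result

For a parameter $\beta$, define the orders

$$\alpha=2p-2\beta,\qquad \kappa=\frac{2\beta}{2-\theta}.$$

**Theorem 1.1.** *Let $p\ge3$. Let $\theta$ and $\beta$ be rational, with $0\le\theta<1$ and $\max\{2,p/2\}\le\beta<p-\frac12$. There are a problem with polynomial data and a constant $c>0$ with the following properties.*

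*(a) The problem has a unique global minimizer, which is polynomial in $t$. It satisfies (A.1)–(A.4) and (P.1), and it satisfies (P.2) for all sufficiently large $q$. If $\theta>0$, then every sequence of candidates from the sets $\mathcal B_{h,p}$ with $\delta,\rho\to0$ converges to the minimizer in $L^\infty\times L^1$.*

*(b) On every mesh with $\min_ih_i\ge N^{-4}$, for all penalty parameters, every local minimizer of (1.2) satisfies*
$$\delta\ge cN^{-\alpha}\qquad\text{or}\qquad\rho\ge cN^{-\kappa}.$$

*(c) On every mesh, for all penalty parameters, every local minimizer of (1.2) has $\mathcal X$-distance at least $c/N$ from the exact minimizer.*

*(d) On every mesh with $N\ge2$, Legendre–Gauss–Radau collocation of degree $p$ has exactly one local minimizer. It has $\delta=0$, $\rho\le\sqrt2\,h^p$, and $\mathcal X$-distance at most $h^p$ from the exact minimizer.*

Proof: in Section 4.1. ∎

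The orders in (b) are attained with a single parameter whenever $\kappa\le p$.

**Proposition 1.2.** *Assume (A.1)–(A.4), (P.1) and (P.2). Let $\omega=h^{2\beta}$ with $p/2\le\beta\le p$. Then suitable local minimizers satisfy $\delta=O(h^\alpha)$ and $\rho=O(h^\kappa+h^p)$.*

Proof: in Section 4.2. ∎

**Corollary 1.3.** *Let $p\ge4$ and let $\theta\in[0,1)$ be rational, or let $p=3$ and $\theta=0$. Under the assumptions of Proposition 1.2, an a priori choice of $\omega$ gives suitable local minimizers with*
$$\max\{\delta,\rho\}=O\big(h^{2p/(3-\theta)}\big).$$
*For one polynomial problem in this class, every local minimizer of (1.2) has*
$$\max\{\delta,\rho\}\ge cN^{-2p/(3-\theta)},$$
*for all penalty parameters and all meshes with $\min_ih_i\ge N^{-4}$.*

Proof: in Section 4.2. ∎

For the degree $p=4$ used in [1, Ch. 9], the worst-case order under the assumptions of [1] is therefore $8/3$.

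## 2 Construction of the Example

### 2.1 The Problem

Choose an even $d\in\mathbb N$ such that $k=d\beta$ is a multiple of 4 and, if $\theta>0$, $K=2k/\theta$ is an even integer. Then

$$2d\le k,\qquad K>2k,\qquad 1<\alpha\le2\beta,$$

and $d\alpha$ is an even integer.

The states are $y=(a,x,z,s,v)$ and the controls are $u=(w_0,\dots,w_p)$. Write $a_0,z_0,s_0$ for $a(0),z(0),s(0)$, and put

$$X=z_0^{k/2},\qquad Y=\begin{cases}a_0^{K/2}&\text{if }\theta>0,\\0&\text{if }\theta=0,\end{cases}\qquad \zeta=X^2-XY+Y^2 .$$

The problem is to minimize

$$M=s_0^{d\alpha}-a_0^{2k}-a_0^{2k+1}$$

subject to three groups of constraints.

*Zigzag block:*
$$\dot a=0,\quad \dot x=w_0,\quad \dot z=x,\quad w_0^2=a^{2d},\quad z(1)-z_0=z_0^d,\qquad 0\le a\le1,\quad x\ge0. \tag{2.1}$$

*Locking block:*
$$\dot s=w_1-t,\quad s(1)-s_0=s_0^d,\quad e_j:=t\,w_j-w_{j+1}=0\ \ (1\le j<p),\qquad t\le w_1\le1. \tag{2.2}$$

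*Link:*
$$e_0:=\dot v-\sum_{j=1}^{p-1}e_j=0,\qquad v(0)=0,\qquad \xi_*:=\zeta-\big(v(1)-v(0)\big)=0. \tag{2.3}$$

Every bound not listed is $\pm R$, with $R\ge3$ fixed in Lemma 3.2. We call these bounds the *outer box*. They are present only to satisfy (A.1).

### 2.2 How It Works

The link forces $\zeta=0$, which leaves only the zero solution in the zigzag block. But a discrete zigzag violates $\zeta=0$ very little and lowers the objective. Suppressing it takes a strong penalty.

The violation can be moved into any equation $e_j=0$ on any interval. So these equations must be penalized strongly on most of $[0,1]$.

The optimal controls are $w_j=t^j$ for $j\ge1$, and $t^p$ is not a discrete control. The equations $e_j=0$ hold exactly in $\mathcal X_{h,p}$ only when $w_1$ is piecewise constant. A strong penalty therefore pushes $w_1$ towards a staircase, which raises the objective.

### 2.3 Elementary Bounds

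By (2.3),

$$\zeta=\xi_*+\sum_{j=0}^{p-1}\int_0^1e_j\,dt. \tag{2.4}$$

Each residual has $L^1$ norm, or absolute value, at most $\rho$. Hence every candidate satisfies

$$\tfrac34\max\{X^2,Y^2\}\le\zeta\le(p+1)\rho, \tag{2.5}$$

$$\|a-a_0\|_{L^\infty}\le\rho,\qquad \Big|z_0^d-\int_0^1x\Big|\le2\rho,\qquad \Big|s_0^d-\int_0^1(w_1-t)\Big|\le2\rho. \tag{2.6}$$

On $\mathcal B_{h,p}$ we also have $0\le a_0\le1$ and $X,Y\ge0$.

## 3 Convergence Analysis

In the analysis of the example, $c$ and $C$ are positive constants that depend only on $p,\beta,\theta,d$. They do not depend on the mesh, the penalty parameters, $q$, $m$ or $R$.

### 3.1 Bound Constraints

**Lemma 3.1 (Sampling).** *If a polynomial $\phi$ of degree at most $p$ is nonnegative at the sampling points of $I_i$, then $\int_{I_i}\phi\ge c\,h_i\|\phi\|_{L^\infty(I_i)}$.*

Proof: in Section 4.3. ∎

Call a candidate *interior* if no bound of the outer box is active.

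**Lemma 3.2 (Outer Box).** *For a sufficiently large fixed $R$, every candidate in $\mathcal B_{h,p}$ with $\rho\le N^{-2}$ is interior, provided that $\min_ih_i\ge N^{-4}$.*

Proof: in Section 4.4. ∎

This is the only use of the mesh condition. If the outer box is removed, Theorem 1.1(b) holds on every mesh.

### 3.2 Reduction to One Penalty Parameter

For $0\le j<p$, let $e_j^\circ$ be $e_j$ minus its mean on each interval. Let $\sigma_{ij}$ be $h_i$ times the penalty parameter of $e_j$ on $I_i$, and let $\sigma_*$ be the penalty parameter of $\xi_*$. The *effective penalty parameter* is

$$\Omega=\sigma_*+\sum_{i=1}^N\sum_{j=0}^{p-1}\sigma_{ij}.$$

Let $P_Z$ be the sum of the penalty terms in (1.2) that belong to (2.1). Let $P_L$ be the sum of the penalty terms for the two equations involving $s$, for $v(0)=0$, and for $e_0,\dots,e_{p-1}$, with each $e_j$ replaced by $e_j^\circ$.

**Lemma 3.3 (Splitting).** *At an interior local minimizer of (1.2), the variables $(a,x,z,w_0)$ locally minimize*
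$$\Phi_Z=-a_0^{2k}-a_0^{2k+1}+P_Z+\frac{\zeta^2}{2\Omega}$$
*under the sampled bounds in (2.1). The variables $(s,v,w_1,\dots,w_p)$ locally minimize*
$$\Phi_L=s_0^{d\alpha}+P_L$$
*under the sampled bounds in (2.2).*

Proof: in Section 4.5. ∎

### 3.3 The Two Blocks

The first result says that a strong penalty causes locking.

**Lemma 3.4 (Locking).** *For every $C_0>0$ there is $c_0>0$ such that every interior local minimizer with $\Omega\le C_0H^{2\beta}$ and $\rho\le H/32$ has $s_0^d\ge c_0H$.*

Proof: in Section 4.6. ∎

The second says that a small amplitude $a_0$ is stable only under a strong penalty.

**Lemma 3.5 (Instability).** *Consider an interior local minimizer with $a<1$ on $[0,1]$.*

*(i) If $a_0=0$, then $\Omega\le CH^{2\beta}$.*

*(ii) If $a_0>0$, then $\theta>0$, $X\le CY$ and $\Omega\le Ca_0^{2k}$.*

Proof: in Section 4.7. ∎

The third says that a zigzag on $N$ intervals cannot be arbitrarily fine.

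**Lemma 3.6 (Resolution).** *There are constants $c_1,C_1>0$ such that every candidate in $\mathcal B_{h,p}$ with $\rho\le N^{-2}$ satisfies*
$$z_0^d\ge\frac{c_1}{N}\big(a_0^d-C_1\sqrt\rho\,\big).$$

Proof: in Section 4.8. ∎

## 4 Proofs of all Theorems

### 4.1 Proof of Main Theorem 1.1

**Structure of the Proof.** We first solve the exact and the collocated problems, which gives (a) and (d). We then combine the lemmas to obtain (b) and (c).

**Part (a).** A feasible point has $\rho=0$. By (2.5) and (2.6), $z_0=0$ and $\int x=0$. Since $x\ge0$, the functions $x,w_0,a,z,v$ all vanish. The objective is then $\big(\int(w_1-t)\big)^\alpha$, with $w_1\ge t$. So the unique global minimizer is

$$y^\star=0,\qquad w_0^\star=0,\qquad w_j^\star=t^j\quad(1\le j\le p),\qquad M^\star=0.$$

Conditions (A.1)–(A.3) are immediate. For (A.4), note that $M\ge-2a_0^{2k}\ge-2$. If $\theta>0$, then (2.5) also gives $a_0^{2k}=(Y^2)^\theta\le C\rho^\theta$.

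For (P.1), obtain $(\hat y_h,\hat u_h)$ from the exact minimizer by replacing $t^p$ with its interpolant at the $p$ Radau points of each interval. The interpolation error is the monic nodal polynomial, which is bounded by $h^p$. This candidate obeys all bounds.

On $\mathcal X_{h,p}$, all path residuals have degree at most $2dp$. The quadrature is therefore exact for $q\ge2dp+1$, which gives (P.2).

Finally, let $\theta>0$ and $\delta,\rho\to0$. By (2.5), $a_0,z_0\to0$. Hence $a\to0$ uniformly and $w_0,\dot x\to0$ in $L^1$. By (2.6), $\int x\to0$, so $x,z\to0$ uniformly. Next, $s_0^{d\alpha}\le\delta+2a_0^{2k}\to0$. By (2.6) and Lemma 3.1, $w_1\to t$ in $L^1$. Convergence of $w_2,\dots,w_p,s,v$ follows from (2.2) and (2.3).

**Part (d).** Collocation [1, Ch. 4] imposes the boundary conditions exactly. It imposes the other equations and the bounds at the $p$ Radau points of each interval. These points include the left end point, and their quadrature rule has positive weights and is exact to degree $2p-2$.

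At a feasible point of the collocation problem, $a$ and $v$ are constant. Thus $\zeta=0$ and $z_0=z(1)=0$. The Radau sum of $x$ equals $z(1)-z_0=0$, so $x$ vanishes at all collocation points.

One of these points is $t_2$. Hence $x$ has $p+1$ zeros in $I_1$ and vanishes on that interval. This gives $w_0=0$ on $I_1$, then $a=0$, and then $w_0=x=z=0$ everywhere.

The remaining freedom consists of the nodal values $w_1\in[t,1]$ and the sign of $s_0$. All variables are at most 2 in modulus at the collocation points, so the outer box is inactive. The objective is $\big(\int(w_1-t)\big)^\alpha$. Shrinking $w_1-t$ lowers it strictly unless $w_1=t$.

So $(\hat y_h,\hat u_h)$ is the only local minimizer. Its objective is 0, and its only nonzero residuals are $e_{p-1}=-e_0$, both bounded by $h^p$.

**Part (b).** Suppose that a local minimizer has $\rho\le\varepsilon N^{-\kappa}$, where $\varepsilon\le1/32$ is a small constant. We must show $\delta\ge cN^{-\alpha}$. Since $\kappa\ge\beta\ge2$, we have $\rho\le\varepsilon N^{-2}$. By Lemma 3.2, the minimizer is interior.

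We claim that

$$a_0^d\le2C_1\sqrt\rho. \tag{4.1}$$

Suppose not. Then $a_0>0$, and Lemma 3.6 gives

$$X^2=(z_0^d)^\beta\ge c\,a_0^kN^{-\beta}. \tag{4.2}$$

There are two cases.

- If $a_0\ge\frac12$, then (2.5) and (4.2) give $\rho\ge cN^{-\beta}\ge cN^{-\kappa}$.
- If $a_0<\frac12$, then $a<1$ by (2.6). Lemma 3.5(ii) gives $\theta>0$ and $a_0^K=Y^2\ge cX^2$. With (4.2), this yields $a_0^{K-k}\ge cN^{-\beta}$. Since $\beta K/(K-k)=\kappa$, (2.5) gives $\rho\ge c\,a_0^K\ge cN^{-\kappa}$.

Both cases are impossible for small $\varepsilon$. This proves (4.1).

For small $\varepsilon$, (4.1) and (2.6) imply $a<1$. Moreover,

$$a_0^{2k}\le C\rho^\beta\le C\varepsilon^\beta N^{-2\beta}\le CH^{2\beta}.$$

Either case of Lemma 3.5 therefore gives $\Omega\le C_0H^{2\beta}$, with $C_0$ independent of $\varepsilon$. Since $\rho\le H/32$, Lemma 3.4 gives $s_0^d\ge c_0/N$. Using $\alpha\le2\beta$, we obtain

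$$\delta\ge M\ge(c_0/N)^\alpha-2C\varepsilon^\beta N^{-2\beta}\ge\big(c_0^\alpha-2C\varepsilon^\beta\big)N^{-\alpha}.$$

A sufficiently small $\varepsilon$ completes the proof of (b).

**Part (c).** Suppose that a local minimizer has $\mathcal X$-distance at most $\varepsilon/N$ from $(y^\star,u^\star)$, with $\varepsilon$ small. Then it is interior, $a<1$, and $a_0^{2k}\le N^{-2k}\le H^{2\beta}$. The data are Lipschitz on bounded sets, so $\rho\le C\varepsilon/N\le H/32$.

Lemmas 3.5 and 3.4 again give $s_0^d\ge c_0/N$, with $c_0$ independent of $\varepsilon$. By (2.6),

$$\frac{\varepsilon}{N}\ge\int_0^1(w_1-t)\ge\frac{c_0-2C\varepsilon}{N}.$$

This is false for small $\varepsilon$. ∎

### 4.2 Proof of Proposition 1.2 and Corollary 1.3

With $\omega=h^{2\beta}$ and $\alpha\le p$, the right-hand side of (1.3) is $M^\star+O(h^\alpha)$. This bounds $\delta$. Inserting (A.4) into (1.3) gives

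$$\rho^2\le C\omega\,(h^\alpha+\rho^\theta)=Ch^{2p}+Ch^{2\beta}\rho^\theta .$$

One of the two terms on the right is at least $\rho^2/2$. Hence $\rho=O(h^p+h^\kappa)$.

For the corollary, take $\beta=p(2-\theta)/(3-\theta)$. Then $\alpha=\kappa=2p/(3-\theta)<p$ and $p/2<\beta\le2p/3<p-\frac12$. In the stated cases also $\beta\ge2$. So both Proposition 1.2 and Theorem 1.1 apply. ∎

### 4.3 Proof of Lemma 3.1

We use the following published fact: the interpolatory quadrature rule on the $m+1$ Chebyshev–Gauss–Lobatto points has strictly positive weights [11]. Being interpolatory, it is exact to degree $m$.

Rescale the interval to $[0,1]$. If the lemma fails, there are polynomials $\phi_n$ of degree at most $p$ with $\|\phi_n\|_\infty=1$ and $\int\phi_n\le1/n$, each nonnegative at the sampling points for some $m_n\ge p$. Pass to a subsequence on which $\phi_n\to\phi$ and $m_n$ is either constant or tends to infinity. Then $\|\phi\|_\infty=1$ and $\int\phi\le0$.

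If $m_n$ is constant, positivity of the weights forces $\phi$ to vanish at $p+1$ or more points. If $m_n\to\infty$, then $\phi\ge0$ on $[0,1]$. In both cases $\phi=0$, a contradiction. ∎

### 4.4 Proof of Lemma 3.2

Each path residual is a piecewise polynomial of degree at most $2dp$. Its supremum norm is therefore at most $C\rho\,(\min_ih_i)^{-1/2}\le C$.

By (2.6), $|a|\le2$, and hence $|w_0|\le C$. Lemma 3.1, applied to $1-(w_1-t)$, gives $\int_{I_i}(w_1-t)\le h_i$. Applied to $w_1-t$, it then gives $|w_1|\le C$. The bounds on $e_1,\dots,e_{p-1}$ now bound $w_2,\dots,w_p$.

By (2.5) and (2.6), the numbers $z_0$, $\int x$ and $s_0$ are bounded, and $|v(0)|\le\rho$. Integrating the differential equations bounds $x,z,s,v$. None of these bounds depends on $R$, so any larger $R\ge3$ will do. ∎

### 4.5 Proof of Lemma 3.3

**Shifts.** Given numbers $\lambda_{ij}$, define on $I_i$

$$\Delta w_1=0,\qquad\Delta w_{j+1}=t\,\Delta w_j-\lambda_{ij}\quad(1\le j<p).$$

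These functions have degree at most $p-2$. Adding them to the controls adds the constant $\lambda_{ij}$ to $e_j$ on $I_i$. We may also add to $v$ a continuous piecewise linear function that vanishes at 0. This changes $e_0$ by an arbitrary constant on each interval.

We call these modifications *shifts*. They can give the numbers $\xi_{ij}=\int_{I_i}e_j$, $0\le j<p$, any prescribed values. They leave $a,x,z,s,w_0,w_1$, $v(0)$ and all $e_j^\circ$ unchanged.

**Splitting the penalty.** Each $e_j$ has degree at most $p$, and $q\ge p+1$. Hence

$$Q_i[e_j^2]=\int_{I_i}e_j^2=\frac{\xi_{ij}^2}{h_i}+\int_{I_i}(e_j^\circ)^2 .$$

Let $\nu$ run over the pairs $(i,j)$ and the index $*$. Then

$$\Phi=-a_0^{2k}-a_0^{2k+1}+P_Z+\Phi_L+\sum_\nu\frac{\xi_\nu^2}{2\sigma_\nu}.$$

By (2.4), shifts move $(\xi_\nu)$ freely in the hyperplane $\sum_\nu\xi_\nu=\zeta$. On this hyperplane the last sum has exactly one local minimizer, $\xi_\nu=\zeta\sigma_\nu/\Omega$, with value $\zeta^2/(2\Omega)$. An interior local minimizer of $\Phi$ must have these values of $\xi_\nu$.

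Let $T$ shift each candidate to the values $\xi_\nu=\zeta\sigma_\nu/\Omega$ for its own $\zeta$. The map $T$ is continuous, fixes the local minimizer, and preserves the bounds near it. Also $\Phi\circ T=\Phi_Z+\Phi_L$. So the point locally minimizes $\Phi_Z+\Phi_L$. The two summands depend on disjoint sets of variables, which proves the lemma. ∎

### 4.6 Proof of Lemma 3.4

**Structure of the Proof.** We first show that $w_1$ can be close to $t$ only at the price of a residual of size $H^p$. We then test local minimality in the direction of a staircase.

**A residual bound.** Put

$$E_i=\sum_{j=1}^{p-1}\|e_j^\circ\|_{L^1(I_i)},\qquad E=\sum_iE_i .$$

We show that every candidate in $\mathcal B_{h,p}$ satisfies

$$\int_0^1(w_1-t)\ge\frac H4-CH^{1-p}E. \tag{4.3}$$

Shifts change neither side, and the argument uses only the bounds on $w_1$. We may therefore assume $e_j=e_j^\circ$.

Let $\mathcal P_{p-1}$ denote the polynomials of degree at most $p-1$. The identity

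$$t^jw_1-w_{j+1}=\sum_{l=1}^jt^{j-l}e_l$$

shows that $t^jw_1$ has $L^1(I_i)$-distance at most $E_i$ from $\mathcal P_{p-1}$, for $0\le j<p$. By the binomial formula, $(t-t_i)^{p-1}w_1$ has distance at most $2^{p-1}E_i$ from $\mathcal P_{p-1}$.

On $\mathcal P_{p-1}$, the seminorm

$$\phi\mapsto\operatorname{dist}_{L^1(0,1)}\big(t^{p-1}\phi,\ \mathcal P_{p-1}\big)$$

vanishes exactly on the constants. It is therefore equivalent to the oscillation $\max\phi-\min\phi$. Rescaling to $I_i$ gives

$$h_i^p\operatorname{osc}_{I_i}w_1\le CE_i .$$

At the right end of $I_i$ we have $w_1\ge t_{i+1}$. Hence

$$\int_{I_i}(w_1-t)\ge\frac{h_i^2}2-Ch_i^{1-p}E_i .$$

Sum this over the intervals with $h_i\ge H/2$. The remaining intervals contribute at most $H/2$ to $\sum_ih_i^2$, and their integrals are nonnegative by Lemma 3.1. This proves (4.3).

Two applications of the Cauchy–Schwarz inequality also give

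$$P_L\ge\sum_{i=1}^N\sum_{j=1}^{p-1}\frac{\|e_j^\circ\|_{L^1(I_i)}^2}{2\sigma_{ij}}\ge\frac{E^2}{2\Omega}. \tag{4.4}$$

**Moving towards the staircase.** Put $S=s_0^d\ge0$. All residuals in $P_L$ are affine functions of $(S,\,s-s_0,\,v,\,w_1,\dots,w_p)$. They all vanish at the point

$$w_j=t_{i+1}t^{j-1}\ \text{ on }I_i,\qquad v=0,\qquad \dot s=w_1-t,\qquad S=H/2 .$$

This point has the permitted degrees and obeys $t\le w_1\le1$.

Move from the local minimizer towards it along the straight segment in these coordinates, with parameter $\tau\in[0,1]$. Recover $s_0$ continuously as a $d$-th root of $S$. Along this path, $\Phi_L$ equals

$$\big(S+\tau(H/2-S)\big)^\alpha+(1-\tau)^2P_L ,$$

where $S$ and $P_L$ are the values at the minimizer. By Lemma 3.3, the right derivative at $\tau=0$ is nonnegative. Since $\alpha>1$, this gives

$$P_L\le\frac\alpha4HS^{\alpha-1}. \tag{4.5}$$

If $S\ge H/8$, the lemma holds. Otherwise (2.6) and $\rho\le H/32$ give $\int(w_1-t)\le3H/16$, so (4.3) yields $E\ge cH^p$. By (4.4) and (4.5),

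$$S^{\alpha-1}\ge\frac{cH^{2p-1}}{\Omega}\ge\frac{c}{C_0}H^{\alpha-1}.$$

Hence $S\ge c_0H$. ∎

### 4.7 Proof of Lemma 3.5

**Structure of the Proof.** Both parts use the dilation

$$(a,\ x,\ w_0,\ z)\mapsto\big(\tau a,\ \tau^dx,\ \tau^dw_0,\ \tau z_0+\tau^d(z-z_0)\big),\qquad\tau>0 .$$

It multiplies each residual of (2.1) by $\tau$, $\tau^d$ or $\tau^{2d}$. So $P_Z$ becomes

$$P_1\tau^2+P_2\tau^{2d}+P_3\tau^{4d},\qquad P_1,P_2,P_3\ge0 .$$

All three exponents are at most $2k$. Since $a<1$, the dilation preserves the bounds in (2.1) for all $\tau$ near 1.

**Part (i).** If $a_0=0$, then $\Phi_Z$ is a polynomial in $\tau$ with nonnegative coefficients and no constant term. Local minimality at $\tau=1$ forces $P_Z=0$ and $z_0=0$.

Thus $a=0$. Then $w_0$ vanishes at all quadrature points, so $w_0=0$. The remaining equations give $x=z=0$. Hence the origin is a local minimizer of $\Phi_Z$.

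We test it with a zigzag. Start from $\bar x(0)=0$. On $I_i$, use slope $-1$ if $\bar x(t_i)\ge h_i$, and slope $+1$ otherwise. Then $\bar x\ge0$.

On a rising interval, $\int_{I_i}\bar x\le\frac32h_i^2$. Since $\int_0^1\bar x\,\dot{\bar x}=\bar x(1)^2/2\ge0$, the falling intervals contribute no more to $\int\bar x$ than the rising ones. Therefore $\int_0^1\bar x\le3H$.

Put

$$\bar a=1,\qquad \bar w_0=\dot{\bar x},\qquad \bar z_0=\Big(\int_0^1\bar x\Big)^{1/d},\qquad \bar z(t)=\bar z_0+\int_0^t\bar x .$$

All equations in (2.1) hold exactly. As $\tau\to0$, the dilates of this point tend to the origin, obey the bounds, and have

$$\Phi_Z=\tau^{2k}\Big(\frac{\bar z_0^{2k}}{2\Omega}-1\Big)+o(\tau^{2k}).$$

Local minimality of the origin gives $2\Omega\le\bar z_0^{2k}\le(3H)^{2\beta}$.

**Part (ii).** Let $\psi(\tau)=\sum_n\psi_n\tau^n$ be the value of $\Phi_Z$ along the dilation of the minimizer. Then $\psi'(1)=0$ and $\psi''(1)\ge0$. Hence

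$$\sum_nn(n-2k)\,\psi_n=\psi''(1)+(1-2k)\,\psi'(1)\ge0. \tag{4.6}$$

The terms of degree $2k$ drop out of this sum, and the terms from $P_Z$ are nonpositive. The term $-a_0^{2k+1}$ of the objective contributes $-(2k+1)a_0^{2k+1}<0$.

If $\theta=0$, then $\zeta^2=X^4$ has degree $2k$, so (4.6) fails. Hence $\theta>0$ and $Y>0$. Expand

$$\zeta^2=X^4-2X^3Y+3X^2Y^2-2XY^3+Y^4 .$$

The monomial $X^{4-j}Y^j$ has degree $n_j=2k+j(K-k)/2$ in $\tau$. Put $\mu_j=n_j(n_j-2k)$, which is positive for $j\ge1$. After discarding nonpositive terms, (4.6) gives

$$2\Omega\,(2k+1)\,a_0^{2k+1}+2\mu_1X^3Y\le3\mu_2X^2Y^2+\mu_4Y^4. \tag{4.7}$$

Dropping the first term and dividing by $Y^4$ shows that $X/Y\le C$. The right-hand side of (4.7) is then at most $CY^4=Ca_0^{2K}$. Since $K>2k$ and $a_0\le1$,

$$\Omega\le Ca_0^{2K-2k-1}\le Ca_0^{2k}. \qquad ∎$$

### 4.8 Proof of Lemma 3.6

Let $G$ be the union of the intervals with $h_i\ge1/(2N)$. Its length is at least $1/2$. On each interval, the total variation of $x$ is at most $2p\|x\|_{L^\infty(I_i)}$. Lemma 3.1 therefore gives

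$$\int_0^1x\ge\frac cN\int_G|\dot x| .$$

Pointwise,

$$|\dot x|\ge|a|^d-|w_0^2-a^{2d}|^{1/2}-|w_0-\dot x| .$$

By (2.6), $|a|^d\ge a_0^d-C\rho$. The last two terms have integrals at most $\sqrt\rho$ and $\rho$. Hence $\int_G|\dot x|\ge\frac12a_0^d-C\sqrt\rho$.

Finally, $z_0^d\ge\int x-2\rho$ by (2.6), and $\rho\le\sqrt\rho/N$ by assumption. Together these give the claim. ∎

## 5 Conclusions

For $p\ge3$, the order $2p/3$ implied by the convergence theorem of [1] is the best possible under its assumptions, even for polynomial problems. The theorem stands, but the accompanying claim of order $p$ needs a further hypothesis. By Proposition 1.2, (A.4) with $\theta=1$ is sufficient, with $\omega=h^p$. For $p\ge4$, Corollary 1.3 shows that no smaller exponent is sufficient.

The thesis gives problems on which collocation fails and QPM converges. Theorem 1.1 gives a comparison in the other direction: collocation approximates the solution with order $p$, while QPM has at most first order. For $\theta>0$ this happens on problems that are well posed in the sense of part (a).

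The loss comes from minimizing a weighted sum. If one instead minimizes $M$ globally subject to $\rho\le Ch^p$, in the manner of Nie and Kerrigan [12], then $(\hat y_h,\hat u_h)$ is admissible for large $C$ and both measures are $O(h^p)$.

The examples are deliberately degenerate and do not describe typical performance. The lower bounds do not cover $p\le2$, stationary points that are not local minimizers, non-diagonal weight matrices, or methods with multiplier terms.

## References

1. M. P. Neuenhofen. *Quadratic Integral Penalty Methods for Numerical Trajectory Optimization.* PhD thesis, Imperial College London, 2022. arXiv:2208.09264.
2. M. P. Neuenhofen and E. C. Kerrigan. Dynamic optimization with convergence guarantees. arXiv:1810.04059, 2018.
3. W. W. Hager. Multiplier methods for nonlinear optimal control. *SIAM J. Numer. Anal.* 27 (1990), 1061–1080.
4. I. Babuška. The finite element method with penalty. *Math. Comp.* 27 (1973), 221–228.
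5. T. Gustafsson and R. Stenberg. Finite element methods for elastic contact: penalty and Nitsche. *Rakenteiden Mekaniikka* 58 (2025), 46–58.
6. I. Babuška and M. Suri. On locking and robustness in the finite element method. *SIAM J. Numer. Anal.* 29 (1992), 1261–1293.
7. L. C. Young. *Lectures on the Calculus of Variations and Optimal Control Theory.* Saunders, 1969.
8. I. Das and J. E. Dennis. A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems. *Structural Optimization* 14 (1997), 63–69.
9. F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.
10. B. T. Polyak. The convergence rate of the penalty function method. *USSR Comput. Math. Math. Phys.* 11 (1971), 1–12.
11. J. P. Imhof. On the method for numerical integration of Clenshaw and Curtis. *Numer. Math.* 5 (1963), 138–141.
12. Y. Nie and E. C. Kerrigan. Solving dynamic optimization problems to a specified accuracy: an alternating approach using integrated residuals. *IEEE Trans. Automat. Control* 68 (2023), 548–555.
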